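\documentclass[11pt,twoside]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate,geometry,hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{ass}[thm]{Assumption}
\numberwithin{equation}{section}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\dmin}{\delta_{\min}}

\title[Multi-curve term structures in equilibrium]{An equilibrium characterization of multi-curve term structures with roll-over risk}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study a continuous-time interbank market with finitely many tenors, where value-maximizing banks lend freely at term but face random limits on their borrowing. For a given pricing kernel and finitely many banks, an equilibrium exists and its spreads are unique. We then determine which multi-curve models arise in this way on finite horizons. A model is an $L^1$-limit of equilibria if and only if no positive value can be obtained by taking a single term loan and lending out the proceeds, at stopping times, before the loan falls due. If this condition holds with a positive margin, and the spreads and the filtration are of It\^o type, then the model is exactly the equilibrium of an economy with countably many banks. For continuous, suitably integrable spreads quoted at all tenors, the condition reduces to non-negativity of the spreads and of the tenor basis. Neither a Markovian structure nor a risk-neutral probability is needed.
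\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Since 2007, two regularities have been visible in money markets. Term rates exceed the rates implied by overnight indexed swaps, and a floating leg indexed to a long tenor is worth more than one indexed to a short tenor. The second difference is the \emph{tenor basis}. Arbitrage-free multi-curve models accommodate both facts by taking one spread process per tenor as an input (see \cite{CFG16,GR15}). The usual explanation for the spreads is \emph{roll-over risk}: a bank that lends long and borrows short may be unable to refinance at the market rate. This idea has been developed in reduced form in \cite{FT13,AGS20,BMSS23,SS23}. Fontana, Pavarana and Runggaldier \cite{FPR23} bring it into the benchmark approach and link the funding-liquidity spread to the preferences of a representative investor. They close by asking for an equilibrium model, in the spirit of \cite{GP11}, whose participants are subject to roll-over risk. Behind this request lies a more basic question: \emph{which multi-curve term structures can roll-over risk explain?} We answer it for a competitive market of value-maximizing, default-free banks.

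We first construct the equilibrium. Banks trade loans with finitely many tenors and value cash flows with a given pricing kernel $Z$. They can always lend, their term borrowing is subject to random limits, and it is costly for them to roll over a funding gap overnight. Theorem \ref{thm:eq} shows that, with finitely many banks and in an arbitrary filtration, an equilibrium exists. It determines uniquely a funding-liquidity spread $\varphi^i$ for every bank $i$, and the multiplicative spot spread of tenor $\delta$ is
\begin{equation}\label{eq:intro}
S^\delta_t=1+\min_i\,E\biggl[\int_t^{t+\delta}\frac{Z_u}{Z_t}\,\varphi^i_u\ud u\,\bigg|\,\cF_t\biggr].
\end{equation}
The tenor basis comes from the minimum. By contrast, a single funding-liquidity spread, fairly priced as in \cite{FPR23}, produces a basis that consists only of interest on interest (Remark \ref{rem:single}).

Our main contribution is the converse, Theorem \ref{thm:main}. Suppose that an agent borrows one unit for a period $\delta$ and then lends it out repeatedly, choosing dates and tenors dynamically, so that the last loan is repaid in time. We say that the \emph{re-lending condition} holds if no such operation has positive value. We prove that a multi-curve model with c\`adl\`ag benchmarked spreads of class (DL) is an $L^1$-limit of equilibria, on every finite horizon, if and only if it satisfies this condition. Suppose moreover that the condition holds with a positive margin, and that the spreads and the filtration are of It\^o type, jumps being allowed. Then the model is \emph{exactly} the equilibrium of an economy with countably many banks, and finitely many banks reproduce it outside an event of arbitrarily small probability. In both statements the banks can be given constant borrowing limits and the same quadratic penalty on their funding gap.

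Finally, we express the condition through basis swaps (Proposition \ref{prop:basis}). If all tenors are quoted and the spreads are continuous and suitably integrable, it says precisely that spreads and tenor basis are non-negative. For such models, and up to approximation, the two regularities above are therefore all that our equilibrium theory predicts. With finitely many tenors the condition also contains inequalities of American type.

The closest structural model known to us is that of \cite{GSS17}, where multiple curves are generated by interbank transactions and panel submissions. Term premia are derived from funding frictions in \cite{ET09,AS11,CD13}. These works analyze particular mechanisms, and we are not aware of an earlier characterization of the attainable multi-curve models. Formula \eqref{eq:intro} is an equilibrium counterpart of the renewal effect of \cite{CDS01,FT13}. As in \cite{HK78}, the price is set by whoever values the asset most. The converse question is in the tradition of \cite{CD96}. Its deterministic, discrete ancestors belong to game theory: market games are the totally balanced games \cite{SS69}, these are the minima of additive games \cite{KZ82}, and games with interval coalitions have non-empty cores \cite{GW86}. The re-lending problem is a multiple stopping problem with refraction periods (see \cite{CT08}, and \cite{BSZ15} for a martingale dual). We need a different dual object, namely an adapted and absolutely continuous price for the use of funds. Countably many of these have to be tight at a continuum of fixing dates.

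Section \ref{sec:setup} describes the market and Section \ref{sec:eq} solves for the equilibrium. The characterization is proved in Section \ref{sec:char}.

\section{An interbank market with roll-over risk}\label{sec:setup}

We introduce multi-curve models in Section \ref{sec:models}, roll-over costs in Section \ref{sec:costs} and the banks in Section \ref{sec:banks}. Throughout, $(\Omega,\cF,\bP)$ carries a filtration $(\cF_t)_{t\ge0}$ satisfying the usual conditions. We write $E_\tau$ for $E[\,\cdot\,|\cF_\tau]$ and take all martingales to be c\`adl\`ag. The abbreviation a.e.\ refers to $\mathrm{d}t\otimes\mathrm{d}\bP$.

\subsection{Setting and multi-curve models}\label{sec:models}

Cash flows are valued with a strictly positive, progressively measurable process $Z$ such that $E\int_0^TZ_t\ud t<+\infty$ for all $T>0$. In the benchmark approach \cite{PH06,FPR23}, $Z=1/V^*$, where $V^*$ is the num\'eraire portfolio.

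Let $\Delta\subset(0,+\infty)$ be a finite set of tenors, with smallest element $\dmin$ and largest element $\delta_{\max}$. Denote by $P(t,t+\delta)$ the zero-coupon bond price and by $L(t,t+\delta)$ the spot term rate. The multiplicative spot spread and the \emph{benchmarked spread} are
\[
S^\delta_t:=\bigl(1+\delta L(t,t+\delta)\bigr)P(t,t+\delta),
\qquad
s^\delta_t:=Z_t\,(S^\delta_t-1).
\]
Since $S^\delta_t$ is the market value of the repayment of a unit loan, $s^\delta_t$ is the benchmarked gain of the lender.

\begin{defn}\label{def:model}
A \emph{multi-curve model} is a family $s=(s^\delta)_{\delta\in\Delta}$ of c\`adl\`ag adapted processes of class (DL). The latter means that, for every $T>0$, their values at stopping times $\tau\le T$ are uniformly integrable.
\end{defn}

If bonds and swaps are priced by $Z$, then $Z$ and $s$ determine all forward curves. Indeed, the floating payment $\delta L(t,t+\delta)$ has benchmarked value $s^\delta_t+Z_t-E_t[Z_{t+\delta}]$ at its fixing date. Consider the basis swap that receives one floating payment of tenor $\delta+\delta'$ against two consecutive ones of tenors $\delta$ and $\delta'$. Its benchmarked value is
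\begin{equation}\label{eq:basis}
B^{\delta,\delta'}_t:=s^{\delta+\delta'}_t-s^\delta_t-E_t\bigl[s^{\delta'}_{t+\delta}\bigr].
\end{equation}

We call a process $g$ \emph{regular} if $g=M+\Gamma$, where $M$ is a martingale and $\Gamma$ is continuous and adapted, with $E[\sup_{t\le T}|\Gamma_t|]<+\infty$ for all $T$. We say that $g$ is \emph{of It\^o type} if one can take $\Gamma=\int_0^\cdot\mu_u\ud u$, with $\mu$ progressively measurable and $E\int_0^T|\mu_u|\ud u<+\infty$ for all $T$. The martingale $M$ may jump. A regular process satisfies $|g_t|\le E_t[\xi]$ on $[0,T]$, with $\xi:=|M_T|+\sup_{t\le T}|\Gamma_t|$, and is therefore of class (DL).

\subsection{Roll-over costs}\label{sec:costs}

Let $\cL$ be the set of non-negative measurable processes $\psi$, not necessarily adapted, with $E\int_0^T\psi_u\ud u<+\infty$ for all $T$. When $\psi=Z\varphi$, the process in the next lemma is the benchmarked cost of rolling over one unit at the spread $\varphi$ for a period $\delta$.

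\begin{lem}\label{lem:G}
For $\psi\in\cL$ and $\delta>0$, there is a process $G^\delta\psi$ of It\^o type such that
\[
(G^\delta\psi)_\tau=E_\tau\biggl[\int_\tau^{\tau+\delta}\psi_u\ud u\biggr]
\]
for every bounded stopping time $\tau$. It does not change if $\psi$ is replaced by its optional projection.
\end{lem}
\begin{proof}
Let $X_t:=\int_t^{t+\delta}\psi_u\ud u=X_0+\int_0^t(\psi_{u+\delta}-\psi_u)\ud u$, and let $\mu$ be the difference of the optional projections of $\psi_{\cdot+\delta}$ and $\psi$. By Fubini's theorem, $E_t[X_t]-\int_0^t\mu_u\ud u$ is a martingale. Its c\`adl\`ag version defines $G^\delta\psi$. The formula extends to stopping times by approximation from above, since $X$ is continuous and has an integrable supremum on compact intervals. The last claim follows from the tower property.
\end{proof}

\subsection{Banks and equilibrium}\label{sec:banks}

Fix $T>0$ and let $H:=T+\delta_{\max}$. Loans are originated on $[0,T]$ and held to maturity. A \emph{strategy} is a family $b=(b^\delta)_{\delta\in\Delta}$ of bounded progressively measurable processes on $[0,T]$. Here $b^\delta_t$ is the rate at which the bank takes new loans of tenor $\delta$, and negative values stand for lending. The net term funding outstanding at time $u\le H$ is
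\[
x_u(b):=\sum_{\delta\in\Delta}\int_0^T b^\delta_t\,\ind_{\{t\le u<t+\delta\}}\ud t.
\]
We write $\langle p,b\rangle:=\sum_{\delta}E\int_0^Tp^\delta_tb^\delta_t\ud t$ and $G\psi:=(G^\delta\psi)_{\delta\in\Delta}$. Fubini's theorem gives
\begin{equation}\label{eq:adjoint}
E\int_0^H\psi_u\,x_u(b)\ud u=\langle G\psi,b\rangle,\qquad\text{for all }\psi\in\cL.
\end{equation}

\begin{defn}\label{def:economy}
An \emph{economy} with horizon $T$ consists of a finite or countable set $I$ of banks and, for each $i\in I$, of the following data:
\begin{enumerate}[(i)]
\item progressively measurable \emph{borrowing limits} $k^{i,\delta}$ with values in $[0,K_i]$, where the constants $K_i$ satisfy $K:=\sum_iK_i<+\infty$, and $\sum_ik^{i,\delta}>0$ for every $\delta\in\Delta$;
\item a \emph{marginal funding cost} $\Phi^i_u(x)\ge0$, progressively measurable in $(u,\omega)$, continuous and non-increasing in $x\in\R$, with $E\int_0^HZ_u\Phi^i_u(x)\ud u<+\infty$ for every $x$.
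\end{enumerate}
The economy is \emph{finite} if $I$ is finite. It is \emph{quadratic} if $k^{i,\delta}\equiv K_i$ and $\Phi^i_u(x)=(D^i_u-x)^+$ for some processes $D^i$.
\end{defn}

The quantity $\Phi^i_u(x)$ is the premium over the risk-free rate that bank $i$ bears on the last unit that it rolls over, when its term funding is $x$. It may also be read as the return lost on assets that the bank cannot refinance. It is non-negative because surplus cash can be deposited at the risk-free rate. In a quadratic economy, $D^i$ is the part of the bank's funding need that cannot be rolled over at the risk-free rate, and a remaining gap $y>0$ costs $y^2/2$ per unit of time.

Let $U^i_u(x):=\int_0^x\Phi^i_u(y)\ud y$ be the cost saved through term funding. Taking the spreads $s$ as given, bank $i$ maximizes its market value
\begin{equation}\label{eq:bank}
E\int_0^HZ_u\,U^i_u\bigl(x_u(b)\bigr)\ud u-\langle s,b\rangle
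\qquad\text{over all strategies }b\le k^i.
\end{equation}
Thus interest is charged to profits, and only principal enters the funding position.

\begin{defn}
An \emph{equilibrium} consists of progressively measurable processes $s^\delta\in L^1([0,T]\times\Omega)$ and strategies $(b^i)_{i\in I}$ such that every $b^i$ solves \eqref{eq:bank} and $\sum_ib^{i,\delta}=0$ a.e., for every $\delta\in\Delta$. The \emph{funding-liquidity spread} of bank $i$ is $\varphi^i_u:=\Phi^i_u(x_u(b^i))$, set to zero after $H$.
\end{defn}

Since $b^{i,\delta}\le K_i$, the sum is well defined, and market clearing implies $\sum_i|b^{i,\delta}|\le2K$.

\section{Equilibrium spreads and the tenor basis}\label{sec:eq}

In Section \ref{sec:exist} we show that equilibrium spreads are exactly the minima of roll-over costs. Section \ref{sec:origin} discusses what this implies for the tenor basis.

\subsection{Existence and uniqueness}\label{sec:exist}

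We begin with the problem of a single bank.

\begin{lem}\label{lem:foc}
Let $b\le k^i$ be a strategy and $p:=G(Z\Phi^i(x(b)))$. Then $b$ solves \eqref{eq:bank} if and only if, for every $\delta\in\Delta$,
\begin{equation}\label{eq:foc}
p^\delta\ge s^\delta\quad\text{and}\quad(p^\delta-s^\delta)(k^{i,\delta}-b^\delta)=0\qquad\text{a.e.}
\end{equation}
\end{lem}
\begin{proof}
The objective is concave. By dominated convergence and \eqref{eq:adjoint}, its derivative at $b$ in the direction $b'-b$ is $\langle p-s,b'-b\rangle$. Hence $b$ is optimal if and only if this is non-positive for all $b'\le k^i$. This holds under \eqref{eq:foc}. Conversely, the choices $b'^\delta=b^\delta-\ind_{\{p^\delta<s^\delta\}}$ and $b'=k^i$ give the two parts of \eqref{eq:foc}.
\end{proof}

\begin{thm}\label{thm:eq}
Every finite economy has an equilibrium. In any economy, all equilibria have the same spreads $s^\delta$ and $\varphi^i$, up to null sets, and
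\begin{equation}\label{eq:envelope}
s^\delta=\min_{i\in I}G^\delta(Z\varphi^i)\qquad\text{a.e., for every }\delta\in\Delta.
\end{equation}
\end{thm}
\begin{proof}
\emph{Existence.} Let $I$ be finite, and let $\cB$ be the set of families of strategies with $b^i\le k^i$ and $\sum_ib^i=0$. This is a non-empty, closed, convex and uniformly bounded set of progressively measurable processes in $L^2$. The functional
\[
W(b):=\sum_{i\in I}E\int_0^HZ_uU^i_u\bigl(x_u(b^i)\bigr)\ud u
\]
is concave and, by dominated convergence, continuous on $\cB$. By weak compactness it has a maximizer $b$. Put $p^i:=G(Z\Phi^i(x(b^i)))$ and $s^\delta:=\min_ip^{i,\delta}$.

Define $b'\in\cB$ as follows. For each $(t,\omega,\delta)$, the first bank attaining the minimum lends to all the others, which borrow up to their limits. Optimality of $b$ and market clearing give
\[
0\ge\sum_i\langle p^i,b'^i-b^i\rangle=\sum_i\langle p^i-s,b'^i-b^i\rangle=\sum_i\langle p^i-s,k^i-b^i\rangle.
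\]
All integrands in the last sum are non-negative, so they vanish. By Lemma \ref{lem:foc}, $(s,b)$ is an equilibrium.

\emph{Formula \eqref{eq:envelope}.} In any equilibrium, \eqref{eq:foc} gives $p^{i,\delta}\ge s^\delta$ for all $i$, where $p^i:=G(Z\varphi^i)$. On the set where all these inequalities are strict, $\sum_ib^{i,\delta}=\sum_ik^{i,\delta}>0$. By market clearing, this set is null.

\emph{Uniqueness.} Let $(s,b)$ and $(\tilde s,\tilde b)$ be equilibria. By \eqref{eq:foc}, we have $\langle p^i-s,b^i-\tilde b^i\rangle\ge0$ and $\langle\tilde p^i-\tilde s,\tilde b^i-b^i\rangle\ge0$. Adding these inequalities and using \eqref{eq:adjoint}, we obtain
\[
\langle s-\tilde s,b^i-\tilde b^i\rangle\le E\int_0^HZ_u(\varphi^i_u-\tilde\varphi^i_u)\bigl(x_u(b^i)-x_u(\tilde b^i)\bigr)\ud u.
\]
The integrand on the right is non-positive, since $\Phi^i$ is non-increasing. The left-hand sides sum to zero over $i$, by market clearing and dominated convergence. Each integrand therefore vanishes a.e., which forces $\varphi^i=\tilde\varphi^i$. Then $s=\tilde s$ by \eqref{eq:envelope}.
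\end{proof}

From now on, we always use the version $\inf_iG^\delta(Z\varphi^i)$ of the equilibrium spreads. The next result shows that \eqref{eq:envelope} is their only restriction.

\begin{prop}\label{prop:synthesis}
Let $(\psi^i)_{i\in I}$ be a finite or countable family in $\cL$. Suppose that the infimum $s^\delta:=\inf_iG^\delta\psi^i$ is attained a.e.\ on $[0,T]\times\Omega$, for every $\delta\in\Delta$. Then $s$ is the family of equilibrium spreads of a quadratic economy with set of banks $I$.
\end{prop}
\begin{proof}
By Lemma \ref{lem:G}, we may assume that each $\psi^i$ is optional. Choose $K_i>0$ with $\sum_iK_i=1$, and let $\iota^\delta_t$ be the first index attaining the infimum. Set
\[
b^{i,\delta}_t:=K_i-\ind_{\{\iota^\delta_t=i\}},\qquad D^i_u:=x_u(b^i)+\psi^i_u/Z_u.
\]
The integrability required in Definition \ref{def:economy} holds because $x(b^i)$ is bounded. Markets clear, $Z\varphi^i=\psi^i$ on $[0,H]$, and \eqref{eq:foc} is satisfied.
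\end{proof}

\subsection{The origin of the tenor basis}\label{sec:origin}

Consider a finite economy with $\delta,\delta',\delta+\delta'\in\Delta$, and let $t+\delta\le T$. By \eqref{eq:foc}, the process $\lambda^{i,\delta}:=G^\delta(Z\varphi^i)-s^\delta\ge0$ is the shadow price of the borrowing limit of bank $i$ at tenor $\delta$. On the event where bank $i$ attains the minimum for $s^{\delta+\delta'}_t$, splitting the integral at $t+\delta$ gives
\[
B^{\delta,\delta'}_t=\lambda^{i,\delta}_t+E_t\bigl[\lambda^{i,\delta'}_{t+\delta}\bigr].
\]
The basis is thus what the long-term lender expects to lose from being rationed in the shorter tenors, today and at the roll-over date.

\begin{rem}[A single funding-liquidity spread]\label{rem:single}
Under fair pricing, the spot spreads of \cite[Section 2]{FPR23} satisfy $Z_tS^\delta_t=E_t[Z_{t+\delta}\exp(\int_t^{t+\delta}(r_u+\varphi_u)\ud u)]$, where $r$ is the risk-free rate and $\varphi$ is a single process. Conditioning at time $t+\delta$ yields
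\[
B^{\delta,\delta}_t=E_t\Bigl[\Bigl(e^{\int_t^{t+\delta}(r_u+\varphi_u)\ud u}-1\Bigr)s^\delta_{t+\delta}\Bigr].
\]
If $s^\delta\ge0$, $\delta$ is three months and $r+\varphi\le10\%$, this is at most $2.6\%$ of $E_t[s^\delta_{t+\delta}]$. Whatever $\varphi$ is, $s^\delta\equiv0$ forces $s^{2\delta}\equiv0$.

There is no such link in equilibrium. Take $Z\equiv1$ and $c>0$. For $i=0,1,2$, let $\psi^i$ be $2\delta$-periodic, equal to $c$ on $[2i\delta/3,(2i+1)\delta/3)$ and zero on the rest of $[0,2\delta)$. On every interval of length $\delta$, one of the three functions vanishes almost everywhere. Proposition \ref{prop:synthesis} gives an economy with three banks in which $s^\delta\equiv0$ and $s^{2\delta}\equiv c\delta/3$.
\end{rem}

\section{Multi-curve models generated by roll-over risk}\label{sec:char}

It remains to decide which multi-curve models are lower envelopes of roll-over costs. We state the criterion in Section \ref{sec:relend} and construct the envelopes in Section \ref{sec:prep}. Section \ref{sec:main} contains the main theorem, and Section \ref{sec:swaps} relates the criterion to basis swaps.

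\subsection{The re-lending condition}\label{sec:relend}

A \emph{lending plan} on $[t,t']$ is a finite sequence $(\tau_k,\theta_k)$, where $\tau_k$ is a stopping time with values in $[t,+\infty]$ and $\theta_k$ is a $\Delta$-valued $\cF_{\tau_k}$-measurable random variable, such that
\[
\tau_k+\theta_k\le\tau_{k+1},\qquad\text{and}\qquad\tau_k+\theta_k\le t'\ \text{ on }\{\tau_k<+\infty\}.
\]
One unit is lent at time $\tau_k$ with tenor $\theta_k$. On $\{\tau_k=+\infty\}$ the loan is not made, and the corresponding terms are omitted from all sums.

\begin{defn}\label{def:R}
A multi-curve model satisfies the \emph{re-lending condition} if, for all $\delta\in\Delta$, all $t\ge0$ and every lending plan on $[t,t+\delta]$,
\begin{equation}\label{eq:R}
E_t\Bigl[\sum_ks^{\theta_k}_{\tau_k}\Bigr]\le s^\delta_t.
\end{equation}
It satisfies the \emph{strict re-lending condition} if there is a regular process $\varepsilon$, with $\inf_{t\le T}\varepsilon_t>0$ a.s.\ for all $T$, such that for all $\delta$, $t$ and plans as above
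\begin{equation}\label{eq:SR}
E_t\Bigl[\sum_ks^{\theta_k}_{\tau_k}\ind_{\{\theta_k\ne\delta\}}\Bigr]\le s^\delta_t-\varepsilon_t.
\end{equation}
\end{defn}

The empty plan shows that both conditions imply $s^\delta\ge0$. A plan on $[t,t+\delta]$ can use the tenor $\delta$ only at time $t$ and as its only loan, so \eqref{eq:SR} implies \eqref{eq:R}.

\subsection{Lower envelopes of roll-over costs}\label{sec:prep}

The first lemma turns a bound on the value of lending plans into a roll-over cost. We solve a discrete re-lending problem in which loans are slightly too short, and use the Doob decomposition of its value. The resulting overlaps are removed by postponing the loans, an operation that preserves adaptedness.

In this subsection, relations between c\`adl\`ag processes are checked at fixed times. By right-continuity they then hold at all times simultaneously.

\begin{lem}\label{lem:dual}
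Let $T>0$ and $\delta\in\Delta$. Let $(g^\theta)_{\theta\in\Delta}$ and $q$ be non-negative regular processes such that $E_t[\sum_kg^{\theta_k}_{\tau_k}]\le q_t$ for all $t\ge0$ and every lending plan on $[t,t+\delta]$. Then there are finite sets $\Psi_n\subset\cL$ and integrable random variables $e_n\downarrow0$ such that, for all $t\in[0,T]$,
\begin{align}
(G^\theta\psi)_t&\ge g^\theta_t,\qquad\text{for all }\psi\in\Psi_n\text{ and }\theta\in\Delta,\label{eq:dom}\\
\min_{\psi\in\Psi_n}(G^\delta\psi)_t&\le q_t+E_t[e_n].\label{eq:tight}
\end{align}
Moreover, $\sup_{t\le T}E_t[e_n]\to0$ a.s.
\end{lem}
\begin{proof}
Let $N:=\lceil2\delta/\dmin\rceil$, $h:=\delta/n$ and $\eta:=4Nh$. Only finitely many sums of tenors, repetitions allowed, lie in a bounded interval. We may thus restrict attention to $n$ so large that $8h\le\dmin$, $\eta\le\delta$, and
\begin{equation}\label{eq:gap}
\text{no sum of tenors belongs to }(\delta,\delta+\eta].
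\end{equation}
Write each of the processes $g^\theta$ and $q$ in the form $M+\Gamma$. Let $w_n$ be the largest modulus of continuity, at scale $2\eta$ on $[0,T+3\delta]$, of the processes $\Gamma$. Then $w_n$ is integrable and $w_n\downarrow0$. If $g$ is any of the processes $g^\theta$ or $q$, optional sampling gives
\begin{equation}\label{eq:delay}
\bigl|E_\sigma[g_\tau]-g_\sigma\bigr|\le E_\sigma[w_n]
\end{equation}
for all stopping times $\sigma\le\tau\le(\sigma+2\eta)\wedge(T+3\delta)$. Choose an integrable $\xi\ge0$ with $g^\theta_t\le E_t[\xi]$ for all $t\le T$ and $\theta\in\Delta$.

\emph{Step 1: construction.} Fix $a\in\{0,h,2h,\ldots\}$ with $a\le T+h$, and let $t_j:=a+jh$ for $j=0,\ldots,n$. Put $d_\theta:=\lfloor\theta/h\rfloor-3$, so that
\[
\theta-4h<d_\theta h\le\theta-3h.
\]
Define $v_n:=0$ and, backwards in $j$,
\[
v_j:=\max\Bigl\{E_{t_j}[v_{j+1}],\ \max_{\theta:\,j+d_\theta\le n}\bigl(g^\theta_{t_j}+E_{t_j}[v_{j+d_\theta}]\bigr)\Bigr\}.
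\]
The variables $\alpha_j:=v_j-E_{t_j}[v_{j+1}]$ are non-negative and integrable. Whenever $j+d_\theta\le n$, they satisfy
\begin{equation}\label{eq:doob}
E_{t_j}[\alpha_j+\cdots+\alpha_{j+d_\theta-1}]=v_j-E_{t_j}[v_{j+d_\theta}]\ge g^\theta_{t_j}.
\end{equation}
Let $\Psi_n$ be the finite set formed, as $a$ varies, by the processes
\[
\psi^a_u:=\sum_{j=0}^{n-1}\frac{\alpha_j}{h}\ind_{[t_j,t_{j+1})}(u)+\frac{w_n}{\dmin}+\frac{\xi}{h}\ind_{\{u\notin[a-h,a+\delta]\}}.
\]

\emph{Step 2: proof of \eqref{eq:dom}.} Fix $t\le T$ and $\theta\in\Delta$. If $[t,t+\theta]$ is not contained in $[a-2h,a+\delta+h]$, then it contains an interval of length $h$ disjoint from $[a-h,a+\delta]$. In this case $(G^\theta\psi^a)_t\ge E_t[\xi]\ge g^\theta_t$.

Otherwise, let $t_j$ be the first grid point with $t_j\ge t$. Then $t_j\le t+2h$ and $t_j+d_\theta h\le t+\theta-h\le a+\delta$. Hence $j+d_\theta\le n$ and $[t_j,t_{j+d_\theta}]\subset[t,t+\theta]$. By \eqref{eq:doob} and \eqref{eq:delay},
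\[
(G^\theta\psi^a)_t\ge E_t[g^\theta_{t_j}]+E_t[w_n]\ge g^\theta_t.
\]

\emph{Step 3: an upper bound for $v_0$.} Starting from $j=0$, follow the maximizers in the recursion, breaking ties in a fixed order. This yields stopping times $\sigma_k$, with values in the grid or $+\infty$, and $\cF_{\sigma_k}$-measurable tenors $\theta_k$ such that $v_0=E_a[\sum_kg^{\theta_k}_{\sigma_k}]$. The loans that are made satisfy
\begin{equation}\label{eq:overlap}
\sigma_k+\theta_k-4h\le\sigma_{k+1}\wedge(a+\delta).
\end{equation}
Since $\theta_k-4h\ge\dmin/2$, there are at most $N$ of them. Summing \eqref{eq:overlap} gives $\sum_k\theta_k\le\delta+\eta$, and so $\sum_k\theta_k\le\delta$ by \eqref{eq:gap}.

Postpone the loans by setting $\tau_1:=\sigma_1\vee(a+\eta)$ and $\tau_{k+1}:=\sigma_{k+1}\vee(\tau_k+\theta_k)$. These are stopping times, and
\[
\tau_k=\max\Bigl\{a+\eta+\sum_{l<k}\theta_l,\ \max_{j\le k}\Bigl(\sigma_j+\sum_{j\le l<k}\theta_l\Bigr)\Bigr\}.
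\]
On $\{\sigma_k<+\infty\}$, inequality \eqref{eq:overlap} shows that the inner maximum is at most $\sigma_k+\eta-4h$. Since $\sigma_1\ge a$, it follows that $\sigma_k\le\tau_k\le\sigma_k+2\eta$. Using $\sum_l\theta_l\le\delta$ and \eqref{eq:overlap} again, we also get $\tau_k+\theta_k\le a+\eta+\delta$. Thus $(\tau_k,\theta_k)$ is a lending plan on $[a+\eta,a+\eta+\delta]$. Apply \eqref{eq:delay} on each of the events $\{\sigma_k<+\infty,\theta_k=\theta\}\in\cF_{\sigma_k}$. Together with the hypothesis, this gives
\[
v_0\le E_a\Bigl[\sum_kg^{\theta_k}_{\tau_k}\Bigr]+NE_a[w_n]\le E_a[q_{a+\eta}]+NE_a[w_n].
\]

\emph{Step 4: proof of \eqref{eq:tight}.} Given $t\in[0,T]$, choose $a$ with $a-h\le t\le a$. Then $[t,t+\delta]\subset[a-h,a+\delta]$, so the last term of $\psi^a$ does not contribute to $(G^\delta\psi^a)_t$. Since $E_a[\sum_j\alpha_j]=v_0$, Step 3 and \eqref{eq:delay} yield
\[
(G^\delta\psi^a)_t\le E_t[v_0]+NE_t[w_n]\le q_t+(2N+1)E_t[w_n].
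\]
We take $e_n:=(2N+1)w_n$. The last assertion follows from Doob's maximal inequality and monotonicity in $n$.
\end{proof}

For an exact representation we must close the gap left by Lemma \ref{lem:dual}, and we must do so on whole intervals of fixing dates. This is a problem for a single tenor. As the window $[t,t+\delta]$ moves forward, cost leaves it at the left end and enters at the right end. We use the two ends to reproduce the negative and positive parts of a given drift.

\begin{lem}\label{lem:exact}
Let $T,\delta,c>0$ and let $g\ge c$ be of It\^o type. There is a countable family $(\chi^a)$ in $\cL$ such that $G^\delta\chi^a\ge g$ on $[0,T]$ for every $a$ and, almost surely, finitely many of the sets $\{t:(G^\delta\chi^a)_t=g_t\}$ cover $[0,T]$.
\end{lem}
\begin{proof}
Write $g=M+\int_0^\cdot\mu_u\ud u$, and choose an integrable $\xi\ge0$ with $g_t\le E_t[\xi]$ on $[0,T]$. For rational $a\in[0,T]$, define the stopping times
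\[
\beta_j:=\inf\Bigl\{t\ge a:\int_a^t\mu^+_u\ud u\ge\frac{jc}{2}\Bigr\}\wedge\Bigl(a+\frac{j\delta}{6}\Bigr),\qquad j=1,2.
\]
Then $a<\beta_1<\beta_2\le a+\delta/3$. The variable $Y:=g_{\beta_2}-\int_a^{\beta_2}\mu^+_u\ud u$ is non-negative and integrable. Set
\begin{align*}
\chi^a_u:={}&\mu^-_u\ind_{[0,\beta_2]}(u)+\mu^+_{u-\delta}\ind_{[a+\delta,\beta_2+\delta]}(u)+\frac{3Y}{\delta}\ind_{[a+\delta/3,\,a+2\delta/3]}(u)\\
&+\frac{\xi}{\beta_2-\beta_1}\ind_{[\beta_1+\delta,\beta_2+\delta]}(u)+\frac{3\xi}{\delta}\ind_{\{u\notin[a,\beta_2+\delta]\}}.
\end{align*}
The fourth term has time integral $\xi$, so $\chi^a\in\cL$. Fix $t\ge0$.

On the event $\{a-\delta/3\le t\le\beta_2\}\in\cF_t$, the integral of the first three terms over $[t,t+\delta]$ equals
\[
\int_t^{\beta_2}\mu^-_u\ud u+\int_a^{a\vee t}\mu^+_u\ud u+Y=g_t+M_{\beta_2}-M_t+\int_t^{a\vee t}\mu^+_u\ud u.
\]
By optional sampling, $(G^\delta\chi^a)_t\ge g_t$ on this event. On $\{a\le t<\beta_1\}\in\cF_t$, the last integral vanishes and the last two terms of $\chi^a$ do not contribute. Hence $(G^\delta\chi^a)_t=g_t$ there.

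In all remaining cases, $\int_t^{t+\delta}\chi^a_u\ud u\ge\xi$. If $t<a-\delta/3$, this follows from the fifth term on $[t,t+\delta/3]$. If $\beta_2<t\le\beta_1+\delta$, it follows from the fourth term. If $t>\beta_1+\delta$, it follows from the fifth term on $[t+2\delta/3,t+\delta]$. For $t\le T$ we thus get $(G^\delta\chi^a)_t\ge E_t[\xi]\ge g_t$.

Finally, $\int_0^\cdot\mu^+_u\ud u$ is a.s.\ uniformly continuous on $[0,T+\delta]$. The lengths $\beta_1-a$ are therefore bounded away from zero, uniformly in $a$, and finitely many of the intervals $[a,\beta_1)$ cover $[0,T]$.
\end{proof}

We shall apply Lemma \ref{lem:exact} after a smooth truncation. This is the only place where a property of the filtration is needed.

\begin{ass}\label{ass:ito}
The filtration is \emph{of It\^o type}: the semimartingale characteristics of every martingale are absolutely continuous in time.
\end{ass}

We refer to \cite[Chapter II]{JS03} for characteristics. By martingale representation, the assumption holds for the augmented filtration of a Brownian motion and an independent homogeneous Poisson random measure.

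\begin{lem}\label{lem:convex}
Suppose that Assumption \ref{ass:ito} holds. If $g$ is of It\^o type and $f$ is convex, Lipschitz and of class $C^2$, then $f(g)$ is of It\^o type.
\end{lem}
\begin{proof}
Write $g=M+\int_0^\cdot\mu_u\ud u$. The process $X:=f(g)-\int_0^\cdot f'(g_u)\mu_u\ud u$ is of class (DL). By It\^o's formula, it is the sum of a local martingale and the increasing process
\[
\frac12\int_0^\cdot f''(g_{u-})\ud\langle M^c\rangle_u+\sum_{0<u\le\cdot}\bigl(f(g_u)-f(g_{u-})-f'(g_{u-})(M_u-M_{u-})\bigr).
\]
Hence $X$ is a submartingale of class (DL). By the Doob--Meyer theorem, it is a martingale plus the compensator of this increasing process, and the compensator is integrable at finite times. It is absolutely continuous because $\langle M^c\rangle$ and the compensator of the jump measure of $M$ are.
\end{proof}

\subsection{The characterization}\label{sec:main}

We can now prove our main result.

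\begin{thm}\label{thm:main}
Let $s$ be a multi-curve model.
\begin{enumerate}[(1)]
\item The following are equivalent:
\begin{enumerate}[(a)]
\item $s$ satisfies the re-lending condition;
\item for every $T>0$, $s$ is a limit in $L^1([0,T]\times\Omega)$ of equilibrium spreads of economies with horizon $T$;
\item statement (b) holds with finite quadratic economies.
\end{enumerate}
If every $s^\delta$ is regular, the convergence in (c) can in addition be taken to be a.s.\ uniform on $[0,T]$.
\item Suppose that Assumption \ref{ass:ito} holds, that every $s^\delta$ is of It\^o type and that $s$ satisfies the strict re-lending condition. Then, for every $T>0$, there is a quadratic economy with countably many banks whose equilibrium spreads are indistinguishable from $s$ on $[0,T]$. Moreover, there are finite quadratic economies whose equilibrium spreads $s^{(n)}$ satisfy
\[
\lim_{n\to+\infty}\bP\bigl(s^{(n),\delta}_t=s^\delta_t\text{ for all }t\in[0,T]\text{ and }\delta\in\Delta\bigr)=1.
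\]
\end{enumerate}
\end{thm}
\begin{proof}
(1) Clearly (c) implies (b).

\emph{(b) implies (a).} Let $\bar s^\theta=\inf_iG^\theta\psi^i$ be equilibrium spreads with horizon $T$, and consider a lending plan on $[t,t+\delta]\subset[0,T]$. Its loans occupy disjoint subintervals of $[t,t+\delta]$. By Lemma \ref{lem:G}, for every $i$,
\[
E_t\Bigl[\sum_k\bar s^{\theta_k}_{\tau_k}\Bigr]\le E_t\Bigl[\sum_k\int_{\tau_k}^{\tau_k+\theta_k}\psi^i_u\ud u\Bigr]\le(G^\delta\psi^i)_t.
\]
Taking the infimum over $i$ shows that $\bar s$ satisfies \eqref{eq:R}.

Now fix $t$, $\delta$, a lending plan on $[t,t+\delta]$ and $A\in\cF_t$, and let $T:=t+\delta+1$. For $v\in[0,1]$, the sequence $(\tau_k+v,\theta_k)$ is a lending plan on $[t+v,t+v+\delta]$. Hence, for $0<\rho\le1$,
\[
E\biggl[\ind_A\sum_k\int_0^\rho\bar s^{\theta_k}_{\tau_k+v}\ud v\biggr]\le E\biggl[\ind_A\int_0^\rho\bar s^\delta_{t+v}\ud v\biggr].
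\]
Both sides are continuous in $\bar s$ for the norm of $L^1([0,T]\times\Omega)$, so the inequality also holds for $s$. Divide by $\rho$ and let $\rho\downarrow0$. Since $s$ is right-continuous and of class (DL), we obtain \eqref{eq:R}.

\emph{(a) implies (c).} Suppose first that every $s^\delta$ is regular. For each $\delta\in\Delta$, apply Lemma \ref{lem:dual} with $g^\theta=s^\theta$ and $q=s^\delta$, obtaining $\Psi^\delta_n$ and $e^\delta_n$. Let $s^{(n),\delta}$ be the minimum of $G^\delta\psi$ over $\psi\in\bigcup_\theta\Psi^\theta_n$. By Proposition \ref{prop:synthesis}, these are the equilibrium spreads of a finite quadratic economy. By \eqref{eq:dom} and \eqref{eq:tight},
\[
0\le s^{(n),\delta}_t-s^\delta_t\le E_t[e^\delta_n],\qquad t\in[0,T].
\]
This gives convergence in $L^1$ as well as a.s.\ uniform convergence.

In the general case, (a) implies that $s^\delta\in\cL$. For $\rho>0$, the processes $s^{\rho,\delta}:=\rho^{-1}G^\rho s^\delta$ are regular by Lemma \ref{lem:G}. For every lending plan on $[t,t+\delta]$, applying \eqref{eq:R} to the shifted plans gives
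\[
E_t\Bigl[\sum_ks^{\rho,\theta_k}_{\tau_k}\Bigr]=\frac1\rho\int_0^\rho E_t\Bigl[\sum_ks^{\theta_k}_{\tau_k+v}\Bigr]\ud v\le\frac1\rho\int_0^\rho E_t\bigl[s^\delta_{t+v}\bigr]\ud v=s^{\rho,\delta}_t.
\]
So $s^\rho$ satisfies (a), and therefore (c). Moreover, $E|s^{\rho,\delta}_t-s^\delta_t|\le\sup_{v\le\rho}E|s^\delta_{t+v}-s^\delta_t|$. As $\rho\downarrow0$, the right-hand side tends to zero for each $t$ and stays bounded on $[0,T]$. Hence $s^\rho\to s$ in $L^1([0,T]\times\Omega)$, and (c) holds for $s$.

(2) Fix $\delta\in\Delta$. By \eqref{eq:SR}, Lemma \ref{lem:dual} applies with
\[
g^\theta:=s^\theta\ \text{ for }\theta\ne\delta,\qquad g^\delta:=0,\qquad q:=s^\delta-\varepsilon.
\]
Let $\Psi_n$ and $e_n$ be the resulting sets and random variables. For each integer $l\ge1$, choose a convex $C^2$ function $f_l$ with $f_l(y)=1/l$ for $y\le0$ and $f_l(y)=y$ for $y\ge2/l$. Then $f_l(y)\ge\max\{y,1/l\}$.

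For $\psi\in\bigcup_n\Psi_n$, the process $g^{\psi,l}:=f_l(s^\delta-G^\delta\psi)$ is bounded below by $1/l$. It is of It\^o type by Lemmata \ref{lem:G} and \ref{lem:convex}. Let $(\chi^{\psi,l,a})_a$ be the family that Lemma \ref{lem:exact} associates with it, and consider the countably many processes
\[
\zeta=\psi+\chi^{\psi,l,a}\in\cL.
\]
On $[0,T]$, each of them satisfies $G^\theta\zeta\ge G^\theta\psi\ge s^\theta$ for $\theta\ne\delta$, and
\begin{equation}\label{eq:zeta}
G^\delta\zeta\ge G^\delta\psi+g^{\psi,l}\ge s^\delta.
\end{equation}
Both inequalities in \eqref{eq:zeta} are equalities wherever $G^\delta\chi^{\psi,l,a}=g^{\psi,l}$ and $s^\delta-G^\delta\psi\ge2/l$.

For almost every $\omega$, we can choose $n$ and $l$ such that $\varepsilon_t-E_t[e_n]\ge2/l$ for all $t\le T$. By \eqref{eq:tight}, for each $t\le T$ some $\psi$ in the finite set $\Psi_n$ then satisfies $s^\delta_t-(G^\delta\psi)_t\ge2/l$. For each $\psi\in\Psi_n$, finitely many of the sets $\{G^\delta\chi^{\psi,l,a}=g^{\psi,l}\}$ cover $[0,T]$. Consequently, finitely many of the sets $\{G^\delta\zeta=s^\delta\}$ cover $[0,T]$.

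Enumerate the processes $\zeta$ obtained for all $\delta\in\Delta$ as $\zeta^1,\zeta^2,\ldots$ We have shown that there is an a.s.\ finite random integer $\nu$ such that
\[
s^\delta_t=\min_{i\le n}(G^\delta\zeta^i)_t,\qquad\text{for all }n\ge\nu,\ t\in[0,T]\text{ and }\delta\in\Delta.
\]
The two assertions follow from Proposition \ref{prop:synthesis}, applied to $(\zeta^i)_{i\ge1}$ and to $(\zeta^i)_{i\le n}$ respectively.
\end{proof}

\begin{rem}[On the hypotheses of part (2)]
Let the filtration be trivial, $Z\equiv1$ and $\Delta=\{\delta\}$. Suppose that the same bank attains the minimum in \eqref{eq:envelope} at two dates $t<t'<t+\delta$. For $u\in[t,t']$, the window $[u,u+\delta]$ is covered by the windows starting at $t$ and $t'$, so that $s^\delta_u\le s^\delta_t+s^\delta_{t'}$. This has two consequences.

(1) Strictness cannot be dropped, and the limit in part (1) is needed. Let $s^\delta\ge0$ be smooth and vanish exactly on a closed nowhere dense subset of $[0,T]$ of positive measure. It satisfies \eqref{eq:R}. If it were an equilibrium spread, one of the countably many banks would attain the minimum at two nearby zeros. Then $s^\delta$ would vanish on an interval.

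(2) No fixed number of banks is enough. Suppose that a smooth positive $s^\delta$ takes the value $1$ at $n$ dates in a subinterval of $[0,T]$ shorter than $\delta$, and reaches the value $3$ between any two of them. Then at least $n$ banks are required.
\end{rem}

\begin{rem}[Term rates and overnight benchmarks]
For a single tenor, \eqref{eq:R} reduces to $s^\delta\ge0$. Under Assumption \ref{ass:ito}, every process $s^\delta$ of It\^o type whose paths are positive and locally bounded away from zero is thus an exact equilibrium spread (take $\varepsilon=s^\delta$). This holds for any given $Z$. In our model, the prices of all contracts on the risk-free rate therefore impose nothing on a term rate beyond a non-negative spread, up to approximation.
\end{rem}

\subsection{The re-lending condition and basis swaps}\label{sec:swaps}

The re-lending condition implies that the basis \eqref{eq:basis} is non-negative. It also involves plans that wait for a favourable spread. The next result gives two situations in which waiting adds no restriction.

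\begin{prop}\label{prop:basis}
\begin{enumerate}[(1)]
\item Let $s^\delta$ be given and adapted for every $\delta\ge0$, with $s^0=0$. Suppose that $(t,\delta)\mapsto s^\delta_t$ is continuous and that $|s^\delta_t|$ has an integrable supremum on compact sets. Then the re-lending condition holds for every finite $\Delta$ if and only if $s^\delta_t\ge0$ and $B^{\delta,\delta'}_t\ge0$ for all $t\ge0$ and $\delta,\delta'>0$.
\item Let $\Delta=\{\delta,2\delta\}$. The re-lending condition holds if and only if, for all $t\ge0$,
\[
s^\delta_t\ge0,\qquad B^{\delta,\delta}_t\ge0,\qquad s^{2\delta}_t\ge\operatorname*{ess\,sup}_{t\le\tau\le t+\delta}E_t[s^\delta_\tau].
\]
The last inequality follows from the first two if $s^\delta$ is of It\^o type and its drift satisfies $|\mu|\le\kappa s^\delta$, with $\kappa\delta\le2\log2$.
\end{enumerate}
\end{prop}
\begin{proof}
In both parts, necessity follows from plans with at most two loans.

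(1) Fix $t$ and $\delta$, and put $v:=t+\delta$ and $X_u:=s^{v-u}_u$ for $u\in[t,v]$. Non-negativity of the basis gives
\[
X_u\ge s^\theta_u+E_u[X_{u+\theta}],\qquad\text{for }u+\theta\le v.
\]
In particular, $X$ is a continuous supermartingale with $X_v=0$. The inequality extends to stopping times with values in $[t,v-\theta]$, by approximation from above and dominated convergence. For a lending plan on $[t,v]$, with $\tau_{k+1}:=+\infty$ after its last loan, optional sampling then yields
\[
X_{\tau_k\wedge v}\ge E_{\tau_k\wedge v}\bigl[s^{\theta_k}_{\tau_k}\ind_{\{\tau_k<+\infty\}}+X_{\tau_{k+1}\wedge v}\bigr].
\]
Conditioning on $\cF_t$ and summing over $k$, we obtain $E_t[\sum_ks^{\theta_k}_{\tau_k}]\le X_t=s^\delta_t$.

(2) Consider a plan on $[t,t+2\delta]$. On $\{\tau_1=t\}\in\cF_t$, it earns either $s^{2\delta}_t$ or at most $s^\delta_t+s^\delta_{t+\delta}$. On $\{\tau_1>t\}$, it contains at most one loan and earns at most $s^\delta_{\tau_1\wedge(t+\delta)}$. This proves sufficiency.

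Under the drift condition, $e^{-\kappa u}s^\delta_u$ is a supermartingale and $e^{\kappa u}s^\delta_u$ is a submartingale. For $t\le\tau\le t+\delta$, it follows that
\[
s^\delta_t+E_t[s^\delta_{t+\delta}]\ge E_t\Bigl[\bigl(e^{-\kappa(\tau-t)}+e^{-\kappa(t+\delta-\tau)}\bigr)s^\delta_\tau\Bigr]\ge2e^{-\kappa\delta/2}E_t[s^\delta_\tau]\ge E_t[s^\delta_\tau].
\]
Since $B^{\delta,\delta}_t\ge0$, the left-hand side is at most $s^{2\delta}_t$.
\end{proof}

\section{Conclusions}

When value-maximizing banks lend freely and borrow within limits, each term spread is the smallest roll-over cost among the banks. The tenor basis is the expected shadow price of the borrowing limits of the long-term lender. Up to approximation, the multi-curve models obtained in this way are those that satisfy the re-lending condition. It\^o models satisfying it strictly are obtained exactly, with countably many banks. For a given pricing kernel, a violation of the condition therefore points to something outside the model, such as default or a constraint on lending. Sharper predictions require information on the funding needs of the banks.

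We have taken the pricing kernel as given and have kept interest payments out of the funding position. It remains open what replaces the re-lending condition when interest must itself be refinanced, or when banks can default.

\end{document}
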